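\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}
\usepackage{xcolor}
\usepackage{mdframed}
\mdfsetup{linecolor=white, backgroundcolor=gray!20}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip\medskip}

\title{Endless Regrouping in Collective Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
We show that the discrete-time Vicsek-Cucker-Smale model of bird flocking,
run without a hysteresis rule, can fail to stabilize on an open set of initial
conditions. For a dense set of averaging weights in $(0,1/32)$, we construct
a group of identical birds in $\mathbb{R}^3$ that keeps a bounded diameter and
aligns its velocities, yet whose flocks split and merge forever and whose shape
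has no limit. This behavior survives every small enough perturbation of the initial
positions and velocities. There are never more than ten flocks, but the velocities
relax at the rate $\Theta(1/t)$ instead of exponentially. We also prove that no
orbit of the fixed-weight model relaxes more slowly. The construction combines
a self-similar cycle of collisions with a way of cutting an edge while
transferring an exactly prescribed momentum.
\end{abstract}

\section{Introduction}

The Vicsek-Cucker-Smale model~\cite{CS, Vicsek}, in the form studied
in~\cite{CK}, describes $n$ birds with positions $x_i(t)$ and velocities
$v_i(t)$ in $\mathbb{R}^3$. Two birds are neighbors in the network $G_t$
when they are within distance $r$ at time~$t$, and a {\em flock} is a connected
component of $G_t$. With $N_i(t)$ denoting the neighbors of bird $i$,
\begin{equation}\label{model}
\begin{cases}
\, x_i(t+1)= x_i(t)+ v_i(t+1); \\
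\, v_i(t+1)= v_i(t) + a_i\sum_{j\in N_i(t)}\bigl( v_j(t) - v_i(t)\bigr).
\end{cases}
\end{equation}
The weights are fixed and satisfy $0<a_i\leq 1/(|N_i(t)|+1)$.
The birds are {\em identical} if they all have the same weight $a$.

The velocities always converge~\cite{BHOT, HB, Moreau}, but the network need not.
Chazelle~\cite{Ch} gave an example in which an edge flickers forever because its
length tends to $r$ from alternating sides. Viewing this as a tie to be broken, he
added a minute amount of hysteresis and proved that the network then freezes,
possibly after a tower-of-twos number of steps. Chazelle and Karntikoon~\cite{CK}
(see also~\cite{CK2}) used another rule: a new edge requires the two velocities
to differ by more than a fixed $\eps_o>0$. Under that rule, and with a bounded
number of flocks, they showed that the flocks settle in polynomial time and
that the velocities then converge exponentially fast. Without any such rule,
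Chen~\cite{Chen} recently proved finite switching for a continuous-time,
degree-normalized model on the line, for data that include all those whose
velocities are ordered like the positions.

A tie is destroyed by an arbitrarily small perturbation. One would therefore expect
these rules to be mere conveniences, and the unmodified model to freeze for almost
all initial conditions. Our main result is that this is false.

\vspace{0.3cm}
\begin{mdframed}
\begin{theorem}\label{main}
For each $a$ in a dense subset of $(0,1/32)$, there are an integer $n$ and a
nonempty open set $U\subset\mathbb{R}^{6n}$ such that $n$ identical birds of weight $a$,
started anywhere in $U$ and obeying~{\rm (\ref{model})} with no hysteresis, behave as follows.
\begin{itemize}
\item[\rm (i)] The diameter of the group stays bounded. At all times, there are at most
ten flocks and each bird has at most 16 neighbors.
\item[\rm (ii)] The flocks split and merge forever: each happens $\Theta(\log t)$ times
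by time $t$. Moreover, the distance between some two birds has no limit.
\item[\rm (iii)] The velocities tend to a common vector $\bar v$, and
$\max_i\|v_i(t)-\bar v\|=\Theta(1/t)$.
\end{itemize}
\end{theorem}
\end{mdframed}
\vspace{0.3cm}

To our knowledge, this is the first example of a set of positive measure on which
the network of~(\ref{model}) never freezes, and the first in which the velocities
align while the shape of the group has no limit. The motion is not a flicker:
ten birds fly forever around nearly hexagonal loops of fixed size.
It follows that randomizing the initial state cannot replace hysteresis.
It also follows that the $O(\log 1/\eps)$ time needed in~\cite{CK} to relax within $\eps$
is owed to the threshold $\eps_o$: without it, the time is $\Theta(1/\eps)$ throughout $U$.

The robustness is with respect to the initial state only. The weight $a$ is tuned,
$n$ depends on it, and the proof uses three dimensions and the order of the updates
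in~(\ref{model}). We do not know what happens for generic weights, in the plane,
or with degree-normalized weights.

In~\S\ref{ideal}, we design a cycle of idealized collisions that repeats itself
ever more slowly, and we prove that it is linearly stable. The cycle recalls the
self-similar cascades of inelastic collapse~\cite{MY}, except that the distances
do not shrink. In~\S\ref{real}, we show that the birds of~(\ref{model}) carry it out.
In~\S\ref{upper}, we prove that the velocities converge at the rate $O(1/t)$
for all fixed weights and initial conditions, so (iii) is as slow as possible.

\section{An Idealized Flock}\label{ideal}

By scaling, we take $r=1$. The group consists of a {\em hub} of $M$ birds, whose
internal edges never change, and ten {\em satellites}, indexed modulo 10. A satellite
is either {\em free} (isolated) or {\em docked} (adjacent to a single bird of the hub,
called a {\em pin}). For identical birds, the sum of the velocities is conserved,
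and we work in the frame where it is zero. Throughout this section, time is continuous,
the hub translates rigidly, and velocities change instantaneously.

Fix a closed interval $J\subset(0,1/32)$ of positive length. For small $\eta>0$, put
\begin{equation}\label{params}
\sigma=\eta^6\,\frac{1-\sqrt3\,\eta-\eta^8}{1+\eta^6},
\qquad \nu=\sigma+\eta^8, \qquad M+3=\frac{1-\sigma}{\nu}.
\end{equation}
The last ratio is continuous in $\eta$ and tends to infinity as $\eta\to0$,
so $M$ is an integer for arbitrarily small values of $\eta$. We choose such a value.
The real numbers $\ell$ with $\sigma^{1/\ell}\in J$ form an interval whose length also
tends to infinity. We pick an even integer $\ell$ in it and set
$$a=\sigma^{1/\ell}\in J .$$
Thus $\ell=\Theta(\log 1/\eta)$ and $M=\Theta(\eta^{-6})$. Until the end
of~\S\ref{cut}, asymptotic notation refers to $\eta\to 0$, with constants depending
only on $J$. We write $\nu_j=(1-\sigma)/(M+j)$, so that
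$\nu_1>\nu_2>\nu_3=\nu>\sigma$.

\subsection{The velocities}

The motion proceeds in rounds. When round $k$ begins, satellites $k-1,k-2,k-3$ are
docked and share the velocity $w_{k-1}$ of the hub. Satellites $k,\ldots,k+6$ are
free, with velocities $p_{k-7},\ldots,p_{k-1}$. Put $u_k=p_{k-7}-w_{k-1}$, and say
that a bird has {\em level} $f$ if its velocity is $w_{k-1}+fu_k$.
The round has three events.
\begin{itemize}
\item[$(k,0)$] Satellite $k$ docks and knocks the three others loose.
Satellites $k-1$ and $k-2$ keep level $0$, and satellite $k-3$ leaves at
level $\sigma$. The hub and satellite $k$ take level $\nu_1$.
\item[$(k,1)$] Satellite $k-1$ docks at a new pin. The flock of the hub takes level $\nu_2$.
\item[$(k,2)$] Satellite $k-2$ docks at a new pin. The flock of the hub takes level $\nu$,
and the round ends.
\end{itemize}
Each event conserves momentum. Since $k-3\equiv k+7$, the next round can begin, with
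\begin{equation}\label{rec}
w_k=w_{k-1}+\nu u_k,\qquad p_k=w_{k-1}+\sigma u_k .
\end{equation}
Along each coordinate axis, this is a linear map of the eight numbers
$(w_{k-1},p_{k-7},\ldots,p_{k-1})$. Let $T$ be its restriction to the hyperplane of zero
momentum. Write $\omega=e^{\ii\pi/6}$ and $\lambda=\eta\omega$.

\begin{lemma}\label{spectrum}
The numbers $\lambda,\bar\lambda$ are simple eigenvalues of $T$, and the other five
have modulus less than $\eta$.
\end{lemma}
\proof
The characteristic polynomial of the unrestricted map is
$$(z-1+\nu)(z^7-\sigma)-\nu(1-\sigma)=z^7(z-1+\nu)-\sigma z-\eta^8 .$$
Put $z=\eta\zeta$ and $b=\sigma\eta^{-7}$. By~(\ref{params}), $(1-\nu)/\eta=\sqrt3+b$,
so the polynomial equals $\eta^8F_{\sqrt3}(\zeta)$, where
$$
F_c(\zeta)=\zeta^7(\zeta-c-b)-(1+b\zeta)
=\zeta^6(\zeta^2-c\zeta+1)-(\zeta^6+1)(1+b\zeta).
$$
Let $c\geq\sqrt3$ and let $\zeta$ be a root on the unit circle. The first form gives
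$|\zeta-c-b|=|\zeta+b|$, hence $\mathrm{Re}\,\zeta=c/2$ and $\zeta^2-c\zeta+1=0$.
The second form then gives $\zeta^6=-1$, which forces $c=\sqrt3$ and
$\zeta=\omega^{\pm1}$. For large $c$, Rouch\'e's theorem places seven roots inside
the unit disk. By continuity, $F_{\sqrt3}$ has seven roots in the closed disk, and
only $\omega^{\pm1}$ lie on the circle. These two are roots by the second form, and
they are simple because $F_{\sqrt3}'(\omega)=-\ii-6\omega^5(1+b\omega)\neq0$.
The eighth eigenvalue is $z=1$. Its eigenvector is constant and has nonzero momentum.
\proofend

\subsection{A periodic flight plan}

We identify the horizontal plane with $\mathbb{C}$. The {\em flight plan} uses the
solution of~(\ref{rec}) associated with $\lambda$,
\begin{equation}\label{plan}
w_k=\frac{\lambda^{k+1}}{1-\lambda},\qquad u_k=-\frac{\lambda^k}{\nu},
\qquad p_k=w_k+\frac{\eta^8\lambda^k}{\nu},
\end{equation}
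and schedules event $(k,j)$ at time $(j+1)\eta^{-k}$. Raising $k$ by one multiplies
velocities by $\lambda$ and durations by $1/\eta$, so it rotates displacements by $\omega$.

Let $\Gamma$ be the path of satellite $0$ relative to the hub, from event $(0,0)$ to
event $(10,0)$. Since $\omega^{10}\neq1$, we can choose the origin so that $\Gamma$ runs
from some point $z_0$ to $\omega^{10}z_0$. Let $z_1$ and $z_2$ be the points where the
satellite docks at events $(1,1)$ and $(2,2)$. Each satellite is given its own origin, fixed
relative to the hub. Satellite $k$ then follows $\omega^k\Gamma$, $\omega^{k+10}\Gamma$,
and so on, and closes a {\em loop} of six arcs every 60 rounds. We call
$\omega^{k+10m}z_j$ a {\em dock of type} $j$. Each loop has 18 docks.

\begin{lemma}\label{simple}
In one lap, a satellite visits each of its docks only once.
\end{lemma}
\proof
The path $\Gamma$ goes from $z_0$ to $z_1$ in the direction $\omega$ and on to $z_2$ in the
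direction $\omega^2$. These two segments have lengths $\nu_1/\nu$ and $(\nu_1+\nu_2)/\nu$,
which are $O(1)$. Between $(3,0)$ and $(4,0)$, its direction is $\omega^3$, because $\nu_j>\sigma$.
Between $(k,0)$ and $(k+1,0)$, the hub has speed $O(\eta^{k+1})$ and moves by $O(1)$.
After $(3,0)$, the satellite has the constant velocity $p_3=\lambda^4(1+O(\eta))$.
So the direction of $\Gamma$ after $(4,0)$ is $\omega^4(1+O(\eta))$, and $\Gamma$ stays
within $O(1)$ of the segment $[z_0,\omega^{10}z_0]$, whose length is $\Theta(\eta^{-6})$.

This segment is a side of a regular hexagon, and every dock is within $O(1)$ of a corner.
We need only consider the six docks near its two ends. The coordinate along $\omega^3$ increases
strictly on $\Gamma$, so the points $z_0,z_1,z_2,\omega^{10}z_0$ are met once each.
The last segment of $\Gamma$ is parallel to $\omega^{10}$ and has length $(1-3\eta)/\nu$.
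The docks $\omega^{10}z_1$ and $\omega^{10}z_2$ differ from its endpoint by nonzero, nonnegative
combinations of $\omega^{11}$ and $\omega^{12}$, so they are off its line.
By monotonicity, the rest of $\Gamma$ is at distance $\Omega(\eta^{-6})$ from them.
\proofend

\subsection{The hub}\label{hub}

Shrink space and time by a common factor so that each loop lies within $1/100$ of its
origin. Place the ten origins $c_0,\ldots,c_9$, in this order, at the corners of a regular
decagon of side $1.9$ at height $0$. To the docks $z_0,z_1,z_2$ we assign the {\em tangents}
\begin{equation}\label{tangents}
\tau_0=e^{-\ii\delta_0},\quad \tau_1=\omega^2e^{-\ii\delta_1},\quad
\tau_2=\omega^2e^{\ii\delta_2},
\qquad\text{where}\quad (\delta_0,\delta_1,\delta_2)=(\eta^2,\eta^4,\eta\sqrt\ell\,).
\end{equation}
The other docks get their tangents by rotation. Fix a small $\mu\in(0,1/200)$. For a dock $z$
with tangent $\tau$, we put a pin at horizontal position $z-\mu\ii\tau$. Its height is
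$\sqrt{1-\mu^2}$ for types 0 and 1, and $-\sqrt{1-\mu^2}$ for type 2. The unit ball around
the pin meets the plane of the loop in a disk of radius $\mu$, which passes through $z$ with
outward normal $\ii\tau$.

Consider a satellite that docks during round $k$ with velocity $g$ relative to the hub.
Let $\mathbf{n}$ be the unit vector from the pin to the satellite, and put
$$\beta=-\langle\mathbf{n},g\rangle,\qquad \beta'=-\langle\mathbf{n},u_{k+1}\rangle .$$
These measure how hard it hits the pin and how hard the next collision pulls the pin away.
For satellite 0, formulas~(\ref{plan}, \ref{tangents}) give
\begin{equation}\label{ratios}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
\text{type} & g & \nu\beta/\mu & \nu\beta'/\mu & \beta/\beta' \\ \hline
0 & u_0 & \sin\delta_0 & \eta\sin(\frac\pi6+\delta_0) & \Theta(\eta)\\
1 & -\nu_1u_1 & \nu_1\eta\sin(\frac\pi6-\delta_1) & \eta^2\sin\delta_1 & \Theta(\eta)\\
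2 & -\nu_2u_2 & \nu_2\eta^2\sin\delta_2 & \eta^3\sin(\frac\pi6-\delta_2) & \Theta(\sigma\sqrt\ell\,)
\end{array}
\end{equation}
By self-similarity, the last column is valid for every docking. Since $\beta,\beta'>0$, a
satellite reaches each disk transversally and leaves it outward. By Lemma~\ref{simple}, we can
take $\mu$ so small that a loop meets each disk only at the corresponding dock.

It remains to connect the pins. We add the following birds.
\begin{itemize}
\item {\em Anchors} $A_k$ and $B_k$, at heights $3/2$ and $-3/2$ on the vertical line through $c_k$.
\item A bird at the midpoint of each segment $A_kA_{k+1}$.
\item For each $k$, a {\em delay line} from $A_k$ to $B_k$. It takes $(\ell-14)/2$ horizontal
steps of length $0.95$ radially away from the decagon, four steps of length $0.75$ down,
and $(\ell-14)/2$ steps back.
\item A {\em tail} rising vertically from $A_0$ in steps of $0.95$, which brings the size of the hub to $M$.
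\end{itemize}
The pins lie within $1/50$ of the points $c_k\pm(0,0,1)$. Each anchor forms a clique with the
pins on its side of the loop. The only other edges of the hub are those of the 20-cycle through
the $A_k$, the delay lines, and the tail. All these edges have length at most $0.95$, and all
other distances in the hub exceed $1.05$. (The tightest case is a pin and a horizontal neighbor
of its anchor, at distance at least $\sqrt{0.95^2+0.5^2}-0.02$.) A satellite is at distance at
least $3/2$ from every bird except its own pins. The maximum degree is 16, and the hub has
$O(\ell)$ birds outside the tail.

At event $(k,0)$, the graph distances from satellite $k$ to the pins holding satellites
$k-1,k-2,k-3$ are
\begin{equation}\label{dist}
5,\qquad 7,\qquad \ell-1,
\end{equation}
and the three shortest paths are unique.

\subsection{Linear stability}

We describe the system at the start of round $k$ by $X=(H,V,Y)$. Here $H$ and $Y$ list the
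positions of the hub birds and of the satellites relative to $A_0$, and
$V=\eta^{-k}(w_{k-1},p_{k-7},\ldots,p_{k-1})$. All these vectors may now vary in $\mathbb{R}^3$.
Let $X_k^*$ be the value of $X$ in the flight plan. It has period 60 in $k$.

From a state near $X_k^*$, we run the round by letting each event occur when the designated
satellite comes to distance 1 from its designated pin. By transversality, this defines a smooth
map $\Phi_k$ with $\Phi_k(X_k^*)=X_{k+1}^*$. It keeps $H$ fixed and applies $T/\eta$ to $V$.
The map $\Phi=\Phi_{59}\circ\cdots\circ\Phi_0$ fixes $X^*=X_0^*=(H^*,V^*,Y^*)$.
If we hold $H$, $V$ and the heights of the satellites at their values in $X^*$, then $\Phi$
restricts to a map of the ten horizontal positions.

\begin{lemma}\label{stable}
For $\eta$ small enough, the derivative of this restriction at the fixed point has spectral radius less than 1.
\end{lemma}
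\proof
Perturb the horizontal positions and work to first order. The {\em offset} of a satellite is
its displacement from the flight plan at equal times, in the frame of the hub. It is constant
between events. Suppose that an event of round $k$ is delayed by $\Delta$, and put $\psi=\Delta g$,
where $g$ is the relative velocity of the arriving satellite. Note that $\psi$ is parallel to $\omega^k$.
The relative velocity of that satellite jumps by $-g$, so its offset gains $\psi$. The delay is
determined by the condition that the new offset be parallel to the tangent of the dock.
The relative velocity of any other satellite jumps by $-cg$ with $0\leq c\leq1/M$, so its
offset gains $c\psi$. We have $c=0$ if it remains docked.

Let $E_k$ be the length of the offset of satellite $k$ just before event $(k,0)$. During round $k+j$,
for $j=0,1,2$, this offset changes only by multiples of $\omega^{k+j}$ and ends up parallel to
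$\omega^k\tau_j$. Its component orthogonal to $\omega^{k+j}$ is preserved, so the three rounds
multiply its length by at most
$$
\frac1{\sin\delta_0}=O(\eta^{-2}),\qquad
\frac{\sin(\pi/6+\delta_0)}{\sin(\pi/6-\delta_1)}=O(1),\qquad
\frac{\sin\delta_1}{\sin\delta_2}=O(\eta^3).
$$
After round $k+2$, the length is therefore $O(\eta E_k)$.

Each $\psi$ is the difference between the offsets of the arriving satellite after and before the
event. Taking the three events of a round $k\geq2$ in order, we find that each has
$|\psi|=O(\eta^{-2})\max\{E_k,E_{k-1},E_{k-2}\}$. Satellite $k$ picks up a fraction at most
$1/M=O(\eta^6)$ of each $\psi$ from rounds $k+3,\ldots,k+9$. Hence, for $k\geq0$,
$$
E_{k+10}\leq O(\eta)E_k+O(\eta^4)\max_{k<j<k+10}E_j\leq\frac12\max_{k\leq j<k+10}E_j .
$$
So $E_k$, all offsets, and all vectors $\psi$ tend to $0$. The map $\Phi$ reads the positions
at the perturbed time of an event, which adds $\Delta$ times a relative velocity to each offset.
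This term is at most $|\psi|$ times a factor independent of $k$. The powers of the derivative
therefore send every vector to $0$ in the limit.
\proofend

\section{The Real Flock}\label{real}

We return to~(\ref{model}), which reads $v(t+1)=(I-aL_t)v(t)$ with $L_t$ the Laplacian of $G_t$.
Our degrees are at most 16 and $a<1/32$, so $I-aL_t$ is symmetric and stochastic with diagonal at
least $1/2$. In particular, it is positive semidefinite.

The {\em depth} of a satellite at a pin is 1 minus their distance. After a docking, the depth
depends on where the crossing falls between two integer times, which we cannot control.
This uncertainty must not reach the velocities, because $T/\eta$ has eigenvalues on the unit
circle and errors of a fixed relative size could pile up. The remedy is that a disturbance travels one
edge per step. If its front moves a pin far enough, the edge breaks at a step that does not depend
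on the exact depth.

\subsection{Cutting an edge}\label{cut}

Consider the graph of event $(k,0)$, made of the hub and four docked satellites. Let $f(0)$ be the
indicator of satellite $k$, and let $f(t+1)=(I-aL_t)f(t)$, where we decree that the edges of
satellites $k-1,k-2,k-3$ are present only for $t<5$, $t<7$ and $t<\ell$, respectively.
For each of these three satellites, define the {\em lead} of its pin by
$$\Lambda(t)=\sum_{s=0}^{t}\bigl(f_{\rm pin}(s)-f_{\rm sat}(s)\bigr).$$

\begin{lemma}\label{pulse}
For $\eta$ small enough:
\begin{itemize}
\item[\rm (a)] Satellites $k-1$ and $k-2$ have $f=0$ at all times. Their leads are $0$ while the edge
is present and at least $a^7$ ever after.
\item[\rm (b)] Satellite $k-3$ has $f=\sigma$ for $t\geq\ell$. Its lead is in $[0,\sigma/a]$ for $t<\ell$
and is at least $\ell\sigma$ for all $t\geq\ell$.
\end{itemize}
\end{lemma}
\proof
A bird joined to satellite $k$ by a unique shortest path of length $d$ has $f(t)=0$ for $t<d$ and
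$f(d)=a^d$. With~(\ref{dist}) and $f\geq0$, this proves everything except the last inequality.

Consider the pin of satellite $k-3$. Counting the walks that follow the shortest path and pause $j$ times gives
$$
f_{\rm pin}(\ell-1+j)\geq\binom{\ell-1+j}{j}\frac{a^{\ell-1}}{2^j}\geq\frac{(\ell/2)^j}{j!}\cdot\frac\sigma a .
$$
For $1\leq j\leq5$ and large $\ell$, this exceeds $2\ell\sigma$. So $\Lambda(t)\geq\ell\sigma$ for
$\ell\leq t\leq\ell+4$, and $\Lambda(\ell+4)=\Omega(\ell^5\sigma)$. The lead drops by at most $\sigma$ per
step, so the inequality holds up to $t=3\ell^4$. It now suffices to show that
$f_{\rm pin}(t)\geq\sigma$ for $t\geq3\ell^4$.

From time $\ell$ on, the hub and satellite $k$ evolve under a fixed matrix $P$ of order $M+1$.
Let $o$ be the $\ell$-th bird of the tail, and let $Z$ consist of these $M+1$ birds minus the part
of the tail beyond $o$. On the $M+1$ birds, $f(\ell)$ has mass $1-\sigma$ and is supported in $Z$.
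By the commute time identity~\cite{LP}, the walk $P$ started in $Z$ hits $o$ in expected time at most
$|Z|^2/a=O(\ell^2)$. The probability that it takes more than $\ell^4$ steps is thus at most
$\alpha=e^{-\Omega(\ell^2)}$. Since $P$ is symmetric, stochastic and positive semidefinite,
$P^s(o,o)\geq1/(M+1)$ for all $s$. Let $x,y\in Z$. Conditioning twice on the hitting time of $o$, we obtain
$$
P^s(o,y)=P^s(y,o)\geq\frac{1-\alpha}{M+1}\quad(s\geq\ell^4),\qquad
P^s(x,y)\geq\frac{(1-\alpha)^2}{M+1}\quad(s\geq2\ell^4).
$$
Hence $f_{\rm pin}(t)\geq(1-\alpha)^2\nu_1$ for $t\geq3\ell^4$. This is at least $\sigma$, because
$\nu_1/\sigma\geq1+\eta^2$ and $\alpha=o(\eta^2)$.
\proofend

We now fix $\eta$ so small that the preceding lemmas hold and that, by~(\ref{ratios}),
\begin{equation}\label{window}
\frac{\beta}{\beta'}<\frac{a^8}{4}\quad\text{(types 0 and 1)},\qquad\quad
\frac{6\sigma}{a}<\frac{\beta}{\beta'}<\frac{a\ell\sigma}{4}\quad\text{(type 2)}.
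\end{equation}
This fixes $a$, $n=M+10$, and the hub. From here on, constants may depend on all of them.

\subsection{One round}

The remaining small parameter is the speed $h$. We compare the birds in round $k$ with the flight plan
run with all its velocities multiplied by $h\eta^{-k}$, and $\beta,\beta'$ refer to this slowed plan.
Note that $(k,h)$ and $(k+1,\eta h)$ give the same plan. The {\em coordinates} of a state of~(\ref{model})
are $X=(H,V,Y)$, with $H,Y$ as before and $V=h^{-1}(w,p_{k-7},\ldots,p_{k-1})$. Here $w$ is the mean
velocity of the hub birds and satellites $k-1,k-2,k-3$, and the $p$'s are the velocities of the other
satellites. The state is {\em $(k,h)$-ready} if:
\begin{itemize}
\item[(R1)] these $M+3$ birds have velocities at distance less than $h^3$ from $w$; and
\item[(R2)] satellites $k-1,k-2,k-3$ have depths in $(\beta/3,\,2\beta/a)$ at their designated pins,
each with its own value of $\beta$.
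\end{itemize}

\begin{lemma}\label{round}
There is $\gamma>0$ such that the following holds for all small enough $h$. Start from a $(k,h)$-ready
state with $\|X-X_k^*\|<\gamma$. After $\Theta(1/h)$ steps, the birds are in a $(k+1,\eta h)$-ready state
with coordinates $\Phi_k(X)+O(\sqrt h\,)$. The only changes in the network in the meantime are the three
dockings and the three releases of round $k$.
\end{lemma}
\proof
We first run~(\ref{model}) on a scripted network. The edges of the hub are fixed. Each event takes place
at the first step at which the designated satellite is within distance 1 of its designated pin, and that
edge is then kept. The three old edges are removed $5$, $7$ and $\ell$ steps after event $(k,0)$. There are no
other edges. We call the $\lceil h^{-1/2}\rceil$ steps after an event a {\em transient}, and we stop at the
end of the third one. We show that this run has the stated properties, and that its network is in fact $G_t$.

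\medskip\noindent{\em Tracking.}
Averaging does not increase the maximum norm. By (R1) and linearity, the velocities of the hub and the four
satellites between events $(k,0)$ and $(k,1)$ are $w+f(t)u+O(h^3)$, with $u=p_{k-7}-w$ and $f$ as
in~\S\ref{cut}. By the end of a transient, the flock of the hub has averaged its velocities up to an error
$O(he^{-c/\sqrt h})$, for a constant $c>0$. This gives (R1) at the end of the round. By Lemma~\ref{pulse}
and conservation of momentum, the velocities outside the transients are those of the ideal round from $X$,
up to $O(h^3)$. During a transient, birds move by $O(\sqrt h\,)$. The three arrivals are transversal, so each
occurs within $O(h^{-1/2})$ steps of its ideal time, and all positions stay within $O(\sqrt h\,)$ of the ideal
ones. This gives the duration and the final coordinates. It also shows that the actual values of $\beta,\beta'$,
which are of order $h$, are within $1\%$ of those of the plan if $\gamma$ and $h$ are small.

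\medskip\noindent{\em New edges hold.}
Let a satellite $s$ dock at time $t_0$ with relative velocity $g$, and let $y(t)$ be its position relative to
the pin. Since the pin is its only neighbor, we have for $t\geq t_0$
\begin{equation}\label{spring}
y(t)-y(t_0-1)=\sum_{t'=t_0}^t\bigl(v_s(t')-v_{\rm pin}(t')\bigr)=\frac{v_s(t_0)-v_s(t+1)}{a}.
\end{equation}
We claim that, from $t=t_0+1$ to the end of the round, the numerator is $\phi g+O(h^3)$ with
$3a/2\leq\phi\leq1$. Until the next event, the velocities in the new flock differ from the previous velocity
of the hub by $\tilde fg+O(h^3)$, where $\tilde f$ is the averaging process started from the indicator of $s$.
After two steps, $\tilde f_s=1-a'$ with $a'=2a(1-a)$, and this is the largest entry. So all entries are at most
$1-a'$ from then on, and those other than $\tilde f_s$ are so at all times. Thus $\phi=1-\tilde f_s\in[a',1]$
until the next event. After later events, satellite $k$ has a level in $[0,\nu_1]$, so its $\phi$ lies in
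$[1-\nu_1,1]$. After event $(k,2)$, satellite $k-1$ has $\phi=(1-\tilde f_{k-1})\nu_2/\nu_1\in[a'\nu_2/\nu_1,1]$,
with $\tilde f$ the process of that event. This proves the claim.

The depth is negative at time $t_0-1$ and nonnegative at time $t_0$, so at time $t_0-1$ it is at least
$-\beta-O(h^2)$, with the actual value of $\beta$. By~(\ref{spring}), it then gains $\phi\beta/a+O(h^2)$.
For $t>t_0$ it therefore lies in $[\beta/2,\beta/a]$, up to $O(h^2)$. So the edge belongs to $G_t$, and (R2)
holds at the end of the round.

\medskip\noindent{\em Old edges break on time.}
Before event $(k,0)$, the three old depths change by $O(h^2)$, by (R1). From then until event $(k,1)$, each
of the three satellites is displaced relative to its pin by $-\Lambda(t)u+O(h^2)$. By convexity of the norm, its
depth falls by at least $\Lambda(t)\beta'-O(h^2)$. In the first $\ell$ steps, it falls by $\Lambda(t)\beta'+O(h^2)$.
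We compare these amounts with (R2), using Lemma~\ref{pulse} and~(\ref{window}). For types 0 and 1, the fall is
$O(h^2)$ before the scripted removal, and afterwards $\Lambda\beta'\geq a^7\beta'>4\beta/a$. For type 2, we have
$\Lambda\beta'\leq\sigma\beta'/a<\beta/6$ before the removal and $\Lambda\beta'\geq\ell\sigma\beta'>4\beta/a$
afterwards. Each comparison has a factor 2 to spare, which absorbs the errors. So the depth is positive before
the scripted removal and negative from then until event $(k,1)$.

\medskip\noindent{\em No other changes.}
Between the preceding event (or the start of the round) and a docking, the arriving satellite is out of range of
its new pin, by definition of the docking time. For all remaining pairs and times, the distance in the flight plan
is bounded away from 1, on the side prescribed by the script. This follows from the choice of $\mu$ and the distances
listed in~\S\ref{hub}. In particular, by event $(k,1)$ each released satellite is at a positive distance from its old disk.
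Our run stays within $O(\gamma+\sqrt h\,)$ of the plan, so it agrees with the script on these pairs too.
\proofend

\subsection{Perpetual motion}

Fix a small $h_0$. Let $U$ be the set of initial conditions that, once the mean velocity is subtracted, are
$(0,h_0)$-ready and satisfy $\|X-X^*\|<\kappa:=\sqrt{h_0}$. All the inequalities are strict, so $U$ is open in
$\mathbb{R}^{6n}$. It is nonempty: take the slowed plan at the start of round 0 and move each docked satellite
toward its pin by $\beta=O(h_0)$.

Start in $U$, and let $X_m=(H_m,V_m,Y_m)$ be the coordinates at the start of round $60m$, where
$h=h_m:=h_0\eta^{60m}$. There is a neighborhood $\mathcal N$ of $X^*$, independent of $h_0$, such that
Lemma~\ref{round} can be applied 60 times in a row whenever $X_m\in\mathcal N$. In that case,
\begin{equation}\label{step}
X_{m+1}=\Phi(X_m)+O\bigl(\sqrt{h_m}\,\bigr),\qquad\text{and}\quad \sum_m\sqrt{h_m}=O(\kappa).
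\end{equation}
Assume that $X_0,\ldots,X_{N-1}\in\mathcal N$. We show that $\|X_m-X^*\|=O(\kappa)$ for $m\leq N$, with a constant
independent of $N$. For small $h_0$, it then follows by induction that $X_m$ never leaves $\mathcal N$.
All sums below stop at index $N$.

\begin{enumerate}
\item {\em The hub.} Since $\Phi$ fixes $H$, we get $H_m=H^*+O(\kappa)$ from~(\ref{step}).

\item {\em The velocities.} By Lemma~\ref{spectrum} and $\omega^{60}=1$, we have $(T/\eta)^{60}=\Pi+S$, where $\Pi$
is a real projection of rank two, $\Pi S=S\Pi=0$, and $S$ has spectral radius less than 1. Also, $\Pi V^*=V^*$.
By~(\ref{step}),
$$\sum_m\|\Pi V_{m+1}-\Pi V_m\|=O(\kappa),\qquad\sum_m\|V_m-\Pi V_m\|=O(\kappa).$$
In particular, $V_m=V^*+O(\kappa)$.

\item {\em The heights.} The eight vectors of $\Pi V_m$ span at most a plane, because $\Pi$ has rank two, and those of
$V^*$ span the horizontal plane. So $\Pi V_m$ spans a plane whose upward unit normal $\mathbf e_m$ depends smoothly
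on $\Pi V_m$. This normal is within $O(\kappa)$ of the vertical and has total variation $O(\kappa)$.
All velocities in the 60 ideal rounds from $X_m$ are fixed linear combinations of the vectors of $V_m$.
Hence the position $y_m$ of any satellite satisfies
$$\langle\mathbf e_m,y_{m+1}-y_m\rangle=O\bigl(\|V_m-\Pi V_m\|+\sqrt{h_m}\,\bigr).$$
As $y_m$ is bounded, $\langle\mathbf e_m,y_m\rangle$ has total variation $O(\kappa)$. The heights of the satellites
thus stay within $O(\kappa)$ of their values in $Y^*$.

\item {\em The horizontal positions.} Let $\xi_m$ be the horizontal part of $Y_m-Y^*$. By Lemma~\ref{stable}, if
$\mathcal N$ is small enough, the restriction of $\Phi$ contracts by a factor $\theta<1$ in a suitable norm. All other
coordinates are within $O(\kappa)$ of those of $X^*$, and $\Phi$ is Lipschitz. Therefore
$\|\xi_{m+1}\|\leq\theta\|\xi_m\|+O(\kappa)$, which gives $\xi_m=O(\kappa)$.
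\end{enumerate}

The rounds thus go on forever. The birds stay close to the flight plan, and at least one satellite is docked at all
times, which gives (i). Round $k$ has three merges and three splits, and it ends at time $\Theta(\eta^{-k}/h_0)$.
In every lap, the distance from a satellite to a given one of its pins drops to at most 1 and later exceeds 1 by a fixed
amount. This gives (ii). Finally, in the frame of zero momentum, the maximum speed never increases and is
$\Theta(h_0\eta^k)$ at the start of round $k$, which gives (iii). Since $a$ lies in the arbitrary interval $J$,
Theorem~\ref{main} is proved.
\proofend

\section{The Slowest Possible Relaxation}\label{upper}

We now allow any fixed weights and any initial state. Put $\rho=\min_ia_i$ and suppose that $\|x_i(0)\|\leq R$ for all $i$.
The idea that a bird ends up flying along its line of sight comes from~\cite{Ch}. Lemma~3.1 of~\cite{CK} bounds the
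deviation by $(cn^2/\rho)^{m+2}(\log t)/t$ for $m$ flocks, under the threshold rule. The bound below needs neither a
threshold nor a limit on the number of flocks. It follows from an invariant on subset sums, in the style of Lov\'asz and
Simonovits~\cite{LS}.

\vspace{0.3cm}
\begin{mdframed}
\begin{theorem}\label{rate}
Let $D=R+rn/2\rho$. On every orbit of~{\rm (\ref{model})}, each bird has a limit velocity $\bar v_i$ and, for all $t\geq1$,
$$\|x_i(t)-t\bar v_i\|\leq D\qquad\text{and}\qquad\|v_i(t)-\bar v_i\|\leq 2D/t .$$
\end{theorem}
\end{mdframed}
\vspace{0.3cm}

\proof
Write $v(t+1)=P_tv(t)$ and $z(t)=x(t)-tv(t)$. Then
$$z(t+1)=x(t)-tv(t+1)=P_tz(t)+(I-P_t)x(t).$$
Project everything on an arbitrary unit vector. Put $q_i=1/a_i$, $q(A)=\sum_{i\in A}q_i$, $Q=\sum_iq_i\leq n/\rho$, and
$F(s)=Rs+\frac r2s(Q-s)$. We claim that, for every set $A$ of birds,
\begin{equation}\label{invariant}
\sum_{i\in A}q_iz_i(t)\leq F\bigl(q(A)\bigr).
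\end{equation}
This is clear at $t=0$. Assume it at time $t$, and fix $A$. Let $C$ be the number of edges of $G_t$ leaving $A$, and let
$f=P_t\mathbf 1_A$. The matrix $\mathrm{diag}(q)P_t$ is symmetric, and the edges inside $A$ cancel in
$\sum_{i\in A}q_i\bigl((I-P_t)x\bigr)_i$. Hence
$$\sum_{i\in A}q_iz_i(t+1)\leq\sum_jq_jf_jz_j(t)+rC .$$
Let $B$ be the set of birds $j$ for which $f_j$ exceeds a common uniform random number in $[0,1]$. Then
$\mathbb{E}\,q(B)=q(A)$ and, by induction,
$$
\sum_jq_jf_jz_j(t)=\mathbb{E}\sum_{j\in B}q_jz_j(t)\leq\mathbb{E}\,F\bigl(q(B)\bigr)
=F\bigl(q(A)\bigr)-\frac r2\,\mathrm{Var}\,q(B).
$$
If $d_j$ of the $C$ edges are incident to $j$, then $q_jf_j$ and $q_j(1-f_j)$ equal $d_j$ and $q_j-d_j\geq1$, in some
order. The events $j\in B$ are nested, hence nonnegatively correlated, so
$\mathrm{Var}\,q(B)\geq\sum_jq_j^2f_j(1-f_j)\geq\sum_jd_j=2C$. This proves~(\ref{invariant}).

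Taking $A=\{i\}$ and varying the unit vector gives $\|z_i(t)\|\leq D$. Since
$$\frac{x_i(t+1)}{t+1}-\frac{x_i(t)}{t}=-\frac{z_i(t+1)}{t(t+1)},$$
the vector $x_i(t)/t$ has a limit $\bar v_i$ and lies within $D/t$ of it. The second bound follows from
$v_i(t)=\bigl(x_i(t)-z_i(t)\bigr)/t$.
\proofend

\end{document}
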